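\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\id}{\mathrm{id}}

\title{A short proof of uniqueness for stratified Monge-Kantorovich problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be an absolutely continuous probability measure on a compact part of a hyperplane in $\R^{n+1}$. Let $\nu$ be a probability measure on $K$ compact layers parallel to that hyperplane, absolutely continuous on every layer except possibly the first. For a differentiable strictly convex function $h$, Ahmadpoor and Moameni proved that the problem
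\[
\inf\left\{\int h(x-y)\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\}
\]
has exactly one solution, and that this solution lies on $K$ graphs. We give a short, self-contained proof. It rests on the convexity inequality and the translation invariance of Lebesgue measure, and uses no duality, no differentiation theorem and no extremality criterion. It also shows that $h$ need not be differentiable. The same method applies to inclined layers with the quadratic cost, and to sub-twisted costs when $\mu$ charges a hypersurface.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on compact sets $X,Y\subseteq\R^{n+1}$, and let $\Pi(\mu,\nu)$ be the set of measures on $X\times Y$ with these marginals. Given a continuous cost $c$, the Monge-Kantorovich problem is
\begin{equation}\tag{MKP}\label{MKP}
\inf\left\{\int_{X\times Y}c(x,y)\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\},
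\end{equation}
and its minimizers are called optimal plans.

Suppose that $c(x,y)=h(x-y)$ with $h$ strictly convex. If $\mu$ has a density in $\R^{n+1}$, a theorem of Gangbo and McCann \cite{GM1} gives a unique optimal plan, induced by a map. For measures on hypersurfaces the mass at a point may split, yet the plan can still be unique, as the same authors found for the quadratic cost \cite{GM2}. Ahmadpoor and Moameni \cite{AM} studied this phenomenon for
\[
X=\overline X\times\{\overline x\},\qquad Y=\bigcup_{k=1}^K\left(\overline Y_k\times\{\overline y_k\}\right).
\]
Their main theorem \cite[Theorem 3.1]{AM} says that the optimal plan is unique and lies on $K$ graphs, provided that $h$ is differentiable, $\mu$ has an $n$-dimensional density, and $\nu$ has one on each layer after the first.

Their proof, the only one of which we are aware, has four inputs: the existence of Lipschitz solutions to the dual problem, Rademacher's theorem, the uniqueness criterion of Moameni and Rifford for $(c,P)$-extreme sets \cite{MR}, and Moameni's representation theorem for $m$-twisted costs \cite{M}. Moameni and Temgoua \cite{MT} have recently given a direct proof of a related extremality criterion, using the potentials and the Lusin-Souslin theorem.

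Theorem \ref{MAIN} below proves the result without any of these tools, and for every strictly convex $h$. There are two steps.
\begin{enumerate}
\item The points that are sent to two places in one layer are covered by countably many sets, each of which is disjoint from its own short translates in some direction. Such sets are null. The same holds with source and target exchanged.
\item It follows that $\nu$ determines the mass sent to each of the layers $2,\ldots,K$. The first layer receives what is left of $\mu$.
\end{enumerate}

Both steps have predecessors. For cyclically monotone sets, the conclusion of the first goes back to \cite{GM1}. Champion and De Pascale \cite{CD} derived the graph property from two-point monotonicity alone, under a nonsmooth twist condition. Guti\'errez and Montanari \cite{GuM} proved almost everywhere single-valuedness for a class of homogeneous $C^2$ costs by means of density points. Sorting the multiple points according to countably many directions and thresholds is a classical device for monotone operators; see Zaj\'{\i}\v{c}ek \cite{Z}. Comparing the volumes of disjoint copies of the exceptional set appears in Cavalletti and Huesmann \cite{CH}. The second step is the two-limb case of the uniqueness argument of Hestir and Williams \cite{HW}; see also \cite{GM2,CMN,AKM}. Our contribution is to carry out the first step in a few lines with finite differences of $h$, and to observe that one subtraction then finishes the layered problem. None of the results just cited is assumed.

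Section \ref{PRELIM} fixes the terminology and records two standard facts. Section \ref{LAYERS} proves the main theorem and its variant for inclined layers. Section \ref{SUBTWIST}, which is not needed for the main theorem, applies the method to the second problem announced in \cite{AM}. The Appendix contains the usual proof that optimal plans are monotone.

\section{Preliminaries}\label{PRELIM}

In this section $X,Y\subseteq\R^{n+1}$ are non-empty compact sets and $c:X\times Y\to\R$ is continuous. We write $\pi_X$ for the projection onto $X$, $T\#\rho$ for the image of a measure $\rho$ under a map $T$, and $\mathcal L^n$ for Lebesgue measure on a hyperplane. A set is $\sigma$-compact if it is a countable union of compact sets. The projection of such a set is again $\sigma$-compact, and hence Borel.

\begin{definition}
Let $\Gamma\subseteq X\times Y$. If $(x,y)\in\Gamma$, we call $x$ and $y$ \emph{partners} in $\Gamma$. The set $\Gamma$ is \emph{$c$-monotone} if
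\begin{equation}\label{MONO}
c(x,y)+c(x',y')\le c(x',y)+c(x,y')\qquad\text{for all }(x,y),(x',y')\in\Gamma.
\end{equation}
\end{definition}

The following textbook fact (see \cite{V}) is proved in the Appendix.

\begin{lemma}\label{EXIST}
Problem \eqref{MKP} has a solution, and the support of every solution is $c$-monotone.
\end{lemma}

The second fact is that a measure on a graph is determined by one marginal. We shall also use it with $X$ and $Y$ exchanged.

\begin{lemma}\label{GRAPH}
Let $\Gamma\subseteq X\times Y$ be $\sigma$-compact, and let $M\subseteq X$ be a Borel set each of whose points has at most one partner in $\Gamma$. Then there is a Borel map $T:X\to Y$ with the following property. If a finite measure $\gamma$ is concentrated on $\Gamma$ and its first marginal $\rho$ is concentrated on $M$, then $\gamma=(\id\times T)\#\rho$.
\end{lemma}

\begin{proof}
On the Borel set $D=M\cap\pi_X(\Gamma)$ let $T(x)$ be the partner of $x$, and let $T$ be constant off $D$. For closed $C\subseteq Y$, the set $D\cap T^{-1}(C)=M\cap\pi_X(\Gamma\cap(X\times C))$ is Borel, so $T$ is Borel. Since $y=T(x)$ for $\gamma$-almost every $(x,y)$, we have $\gamma(A\times B)=\rho(A\cap T^{-1}(B))$ for all Borel sets $A$ and $B$.
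\end{proof}

\section{Strictly convex costs and layered targets}\label{LAYERS}

In this section $c(x,y)=h(x-y)$, where $h:\R^{n+1}\to\R$ is strictly convex and therefore continuous. We begin with a single layer.

\begin{lemma}\label{KEY}
Let $\Gamma\subseteq(\R^n\times\{a\})\times(\R^n\times\{b\})$ be compact and $c$-monotone. Then every $x\in\R^n\times\{a\}$ outside a Borel $\mathcal L^n$-null set has at most one partner in $\Gamma$. The same holds for the points $y\in\R^n\times\{b\}$.
\end{lemma}

\begin{proof}
For a non-zero $v\in\Q^n\times\{0\}$ and $r\in\Q$, let $E_{v,r}$ be the set of points $x$ that have partners $y$ and $y'$ with
\begin{equation}\label{SEP}
c(x+v,y)-c(x,y)<r<c(x,y')-c(x-v,y').
\end{equation}
Each of the two inequalities defines a relatively open, hence $\sigma$-compact, subset of $\Gamma$. The set $E_{v,r}$ is the intersection of their projections, so it is bounded and Borel.

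\emph{Every point with two partners lies in some $E_{v,r}$.} Let $y\ne y'$ be partners of $x$, and put $v=(y-y')/2\in\R^n\times\{0\}$. By strict convexity,
\[
c(x+v,y)+c(x-v,y')=2h\Big(x-\frac{y+y'}{2}\Big)<c(x,y)+c(x,y').
\]
The strict inequality between the two outer terms persists when $v$ is replaced by a nearby non-zero vector of $\Q^n\times\{0\}$. Some rational $r$ then satisfies \eqref{SEP}.

\emph{Every $E_{v,r}$ is null.} Suppose that it contains both $x$ and $x'=x+tv$, where $0<t\le1$. Take a partner $y$ of $x$ satisfying the left inequality of \eqref{SEP}, and a partner $y'$ of $x'$ satisfying the right inequality at $x'$. By \eqref{MONO} and the convexity of $c$ in its first variable,
\begin{align*}
0&\le\big[c(x+tv,y)-c(x,y)\big]+\big[c(x'-tv,y')-c(x',y')\big]\\
&\le t\big[c(x+v,y)-c(x,y)\big]+t\big[c(x'-v,y')-c(x',y')\big]<tr-tr=0,
\end{align*}
which is impossible. Hence the translates $E_{v,r}+v/j$, $j=1,2,\ldots$, are pairwise disjoint. They have equal measure and lie in one bounded part of $\R^n\times\{a\}$, so that measure is zero.

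There are countably many pairs $(v,r)$, and the first assertion follows. For the second, exchange the two variables and replace $h(z)$ by $h(-z)$.
\end{proof}

The next statement is \cite[Theorem 3.1]{AM} with the differentiability assumption removed.

\begin{theorem}\label{MAIN}
Let $\overline X,\overline Y_1,\ldots,\overline Y_K\subseteq\R^n$ be compact, let $\overline x\in\R$, and let $\overline y_1,\ldots,\overline y_K\in\R$ be distinct. Set
\[
X=\overline X\times\{\overline x\},\qquad Y_k=\overline Y_k\times\{\overline y_k\},\qquad Y=\bigcup_{k=1}^KY_k.
\]
Let $\mu$ and $\nu$ be Borel probability measures on $X$ and $Y$ such that
\begin{itemize}
\item $\mu\ll\mathcal L^n$;
\item $\nu=\sum_{k=1}^Kt_k\nu_k$, where $\nu_k$ is a probability measure on $Y_k$, and $\nu_k\ll\mathcal L^n$ for $k\ge2$.
\end{itemize}
Let $h:\R^{n+1}\to\R$ be strictly convex. Then \eqref{MKP} with $c(x,y)=h(x-y)$ has exactly one solution $\lambda$, and $\lambda$ is concentrated on the graphs of $K$ Borel maps $T_k:X\to Y_k$. More precisely, there are Borel functions $\alpha_k:X\to[0,1]$, with sum $1$ $\mu$-almost everywhere, such that
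\begin{equation}\label{REP}
\lambda=\sum_{k=1}^K(\id\times T_k)\#(\alpha_k\mu).
\end{equation}
\end{theorem}

\begin{proof}
A solution exists by Lemma \ref{EXIST}. Let $\lambda'$ and $\lambda''$ be solutions, possibly equal. Their average is also a solution, so its support $\mathcal S$ is a compact $c$-monotone set that carries both of them. Apply Lemmas \ref{KEY} and \ref{GRAPH} to $\mathcal S\cap(X\times Y_k)$, in both directions. This gives Borel maps $T_k:X\to Y_k$ and $R_k:Y_k\to X$, which we now fix.

Let $\lambda$ be either $\lambda'$ or $\lambda''$, let $\lambda_k$ be its restriction to $X\times Y_k$, and let $\mu_k$ be the first marginal of $\lambda_k$. Since $\mu_k\le\mu\ll\mathcal L^n$, the two lemmas give
\begin{equation}\label{FORWARD}
\lambda_k=(\id\times T_k)\#\mu_k,\qquad k=1,\ldots,K.
\end{equation}
For $k\ge2$, the second marginal $\nu|_{Y_k}$ of $\lambda_k$ is absolutely continuous too, so $\lambda_k=(R_k\times\id)\#(\nu|_{Y_k})$. Therefore
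\begin{equation}\label{BACKWARD}
\mu_k=R_k\#(\nu|_{Y_k})\quad\text{for }k\ge2,\qquad\mu_1=\mu-\sum_{k=2}^K\mu_k.
\end{equation}
By \eqref{BACKWARD}, the measures $\mu_k$ are the same for $\lambda'$ and for $\lambda''$. By \eqref{FORWARD}, $\lambda'=\lambda''$. Summing \eqref{FORWARD} over $k$ gives \eqref{REP} with $\alpha_k=d\mu_k/d\mu$.
\end{proof}

\subsection{Inclined layers for the quadratic cost}

An orthogonal projection gives \cite[Theorem 3.2]{AM} as well.

\begin{corollary}
Let $X,Y_1,\ldots,Y_K$ be compact subsets of hyperplanes $P,P_1,\ldots,P_K$ in $\R^{n+1}$ whose normals satisfy $\langle\mathrm n,\mathrm n_k\rangle\ne0$ for every $k$. Let $Y=\bigcup_kY_k$, and let $\mu$ and $\nu$ satisfy the two conditions of Theorem \ref{MAIN}. Then the conclusions of that theorem hold for $c(x,y)=|x-y|^2$.
\end{corollary}

\begin{proof}
Let $p$ be the orthogonal projection onto $P$. Since $\langle\mathrm n,\mathrm n_k\rangle\ne0$, it restricts to an affine bijection $P_k\to P$, which preserves null sets in both directions. For $x\in P$,
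\[
|x-y|^2=|x-p(y)|^2+|p(y)-y|^2,
\]
and the last term cancels in \eqref{MONO}. Thus $(x,y)\mapsto(x,p(y))$ takes compact $c$-monotone subsets of $P\times P_k$ to compact $c$-monotone subsets of $P\times P$. Consequently Lemma \ref{KEY} holds in $P\times P_k$.

The layers may now meet, so put $Y_k'=Y_k\setminus\bigcup_{j<k}Y_j$. For $k\ge2$, the measure $\nu|_{Y_k'}$ is absolutely continuous on $P_k$. Indeed $\nu_1(Y_k')=0$, and for each $j\ge2$ either $P_j=P_k$ or $\nu_j(P_k)=0$. The proof of Theorem \ref{MAIN} now applies with $\lambda_k=\lambda|_{X\times Y_k'}$ and with $\nu|_{Y_k'}$ in place of $\nu|_{Y_k}$.
\end{proof}

\section{Sub-twisted costs}\label{SUBTWIST}

The sub-twist condition was introduced in \cite{CMN} and studied further in \cite{AKM}. In \cite[Section 5]{AM} it is used for a source measure that charges a hypersurface. We show that the same two steps handle this case. The way the condition enters the second step follows \cite{CMN,AKM}.

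Let $X,Y\subseteq\R^{n+1}$ be compact, and let $X_0\subseteq X$ be a compact smooth $n$-dimensional submanifold, with or without boundary. Let $U\supseteq X$ be open, and let $c:U\times Y\to\R$ be continuous and differentiable in its first variable. We call $x\in X$ a \emph{critical point} of a function $H$ if $\nabla H(x)=0$, or if $x\in X_0$ and $\nabla H(x)$ is normal to $X_0$.

\begin{definition}
The cost $c$ is \emph{sub-twisted} if, whenever $y\ne y'$, each critical point of $c(\cdot,y)-c(\cdot,y')$ is either the only minimum point or the only maximum point of this function on $X$.
\end{definition}

\begin{theorem}
Let $c$ be sub-twisted, and let $\mu$ and $\nu$ be Borel probability measures on $X$ and $Y$. Suppose that $\mu$ is the sum of a measure absolutely continuous with respect to $\mathcal L^{n+1}$ and a measure absolutely continuous with respect to surface measure on $X_0$. Then \eqref{MKP} has exactly one solution.
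\end{theorem}

\begin{proof}
As before, a solution exists, and any two solutions are carried by one compact $c$-monotone set $\mathcal S$. Partners are taken in $\mathcal S$.

\emph{Step 1. There is a Borel set $M$ with $\mu(M)=1$ such that each $x\in M$ is a critical point of $c(\cdot,y)-c(\cdot,y')$ for all partners $y,y'$ of $x$.}

Work in an open set $V\subseteq\R^d$ which is either $U$, with $d=n+1$, or one of countably many charts covering $X_0\setminus\partial X_0$, with $d=n$. For a non-zero $v\in\Q^d$ and rationals $r<s$, let $E$ be the set of $x$ with $[x-v,x+v]\subseteq V$ that have partners $y,y'$ satisfying
\[
c(x+tv,y)-c(x,y)\le tr,\qquad c(x,y')-c(x-tv,y')\ge ts\qquad(0\le t\le1).
\]
By compactness of $\mathcal S$, the set $E$ is relatively closed in the open set $\{x:[x-v,x+v]\subseteq V\}$, so it is Borel. If $x$ and $x+tv$ were both in $E$, with $0<t\le1$, then \eqref{MONO} would give $0\le tr-ts<0$. As in Lemma \ref{KEY}, the intersection of $E$ with any ball is null, and hence so is $E$.

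Suppose that $x$ has partners $y,y'$ for which $\nabla_xc(x,y)\ne\nabla_xc(x,y')$, with gradients taken in the coordinates of $V$. Choose rational $v,r,s$ such that
\[
\langle\nabla_xc(x,y),v\rangle<r<s<\langle\nabla_xc(x,y'),v\rangle.
\]
After $v,r,s$ are multiplied by a sufficiently small positive rational number, $x$ belongs to the corresponding set $E$. Thus the required property holds on $X$ outside a Borel $\mathcal L^{n+1}$-null set $Z$, and on $X_0$ outside a Borel set $Z_0\supseteq\partial X_0$ of zero surface measure. Take $M=(X\setminus Z)\cup(X_0\setminus Z_0)$.

\emph{Step 2. Subtraction.} Let $Y_1$ be the set of points of $Y$ with at least two partners, and let $Y_2=Y\setminus Y_1$. The set $Y_1$ is $\sigma$-compact, because for each $j$ the points with two partners at least $1/j$ apart form a compact set.

Let $x\in M$ have partners $y\ne y'$. After exchanging them if necessary, $x$ is the only minimum point of $H=c(\cdot,y)-c(\cdot,y')$. If $x'$ is any partner of $y$, then \eqref{MONO} for the pairs $(x',y)$ and $(x,y')$ gives $H(x')\le H(x)$, so $x'=x$. Hence $y\in Y_2$, and each point of $M$ has at most one partner in $Y_1$.

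Apply Lemma \ref{GRAPH} to $\mathcal S\cap(X\times Y_1)$ and $M$ to obtain $T:X\to Y$. Apply it in the other direction to $\mathcal S$ and $Y_2$ to obtain $R:Y\to X$. As in \eqref{FORWARD} and \eqref{BACKWARD}, both solutions equal
\[
(R\times\id)\#(\nu|_{Y_2})+(\id\times T)\#\big(\mu-R\#(\nu|_{Y_2})\big).\qedhere
\]
\end{proof}

\section{Appendix}

We include the classical exchange argument so that the proof is complete.

\begin{proof}[Proof of Lemma \ref{EXIST}]
The set $\Pi(\mu,\nu)$ contains $\mu\otimes\nu$ and is weakly compact, and the total cost is weakly continuous. Hence a solution exists.

Let $\lambda$ be a solution, and suppose that two points of its support violate \eqref{MONO}. They are distinct, so they have disjoint open neighbourhoods $U_1$ and $U_2$ such that
\[
\Delta:=c(x',y)+c(x,y')-c(x,y)-c(x',y')<0
\]
for all $(x,y)\in U_1$ and $(x',y')\in U_2$. Put $\varepsilon=\min_i\lambda(U_i)>0$ and $\gamma_i=\lambda|_{U_i}/\lambda(U_i)$, and let $\rho_i$ and $\sigma_i$ be the marginals of $\gamma_i$ on $X$ and $Y$. Then
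\[
\lambda-\varepsilon(\gamma_1+\gamma_2)+\varepsilon(\rho_1\otimes\sigma_2+\rho_2\otimes\sigma_1)
\]
is a non-negative measure with marginals $\mu$ and $\nu$. Its cost minus that of $\lambda$ is $\varepsilon\iint\Delta\,d\gamma_1\,d\gamma_2<0$, which contradicts the optimality of $\lambda$.
\end{proof}

\end{document}
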